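# Stochastic Cut Covering with Parallel Edges: Stable Rounding for the Price of a Few Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks that are built in stages under uncertainty. Each stage may demand an arbitrary number of edges across each cut, edges may be bought in any number of copies, and all prices move by a common random factor. We assume no root, no sub-additivity and no uncrossing property.

For every connected graph and every $\varepsilon\in(0,1/2]$ we construct a *backbone*, costing $O(\varepsilon^{-5}\log(1/\varepsilon))$ minimum spanning trees, and a single random map $\Phi$ from fractional to integral capacities. For every $x$, the backbone together with $\Phi(x)$ has at least the capacity of $x$ across every cut. Moreover, $\Phi$ is $(1+\varepsilon)$-Lipschitz in expectation.

Hence any fractional plan, with any number of stages, can be made integral at $1+\varepsilon$ times its cost plus the cost of owning the backbone. The plan may even dismantle capacity. Given separation oracles for the requirements, this yields efficient algorithms for explicit scenario trees and for two-stage sampling oracles. When every stage must keep all vertices connected, the approximation ratio is a constant independent of the number of stages, and it tends to 1 as the required connectivity grows.

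## 1 Introduction

A planner who builds for a forecast must decide how much capacity to install, in whole units, and must revise that decision as demand becomes known. If capacity could be bought in fractions, this would be a linear program. The difficulty is to round its solution *consistently*: a small fractional correction, made late and at a high price, must not become a large integral one.

Gupta and Pál [1] gave the first constant-factor approximation for a stochastic problem that is not sub-additive, the Steiner tree problem without a root. They also observed that the LP rounding methods of stochastic optimization [7] had no evident counterpart for Steiner trees. Both points lead to one question: how much structure must the requirements have before a fractional plan can be rounded? We show that they need none, if parallel edges are allowed and a constant number of spanning trees' worth of edges is bought in advance.

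Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and positive edge costs $c_e$. Write $\|v\|=\sum_e c_e|v_e|$, and let $\mathsf{mst}$ be the cost of a minimum spanning tree. A *requirement* is any function $f:2^V\to\mathbb Z_{\ge0}$ with $f(\emptyset)=f(V)=0$. A vector $x\ge0$ *covers* $f$ if $x(\delta(S))\ge f(S)$ for all $S$. Examples include connecting a group of terminals, prescribed edge-connectivities between pairs, and routing each of several supply–demand vectors.

Uncertainty is described by a scenario tree, whose node $\nu$ is reached with probability $p_\nu$.

- On reaching $\nu$ we learn a requirement $f_\nu$, a price $\sigma_\nu\ge0$ for adding or removing capacity, and an upkeep rate $\mu_\nu\ge0$. The initial price is 1.
- We then choose a network $X_\nu\in\mathbb Z_{\ge0}^E$ that covers $f_\nu$.

Let $\nu^-$ be the parent of $\nu$, and start from the empty network. The cost of a plan is

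$$\sum_\nu p_\nu\big(\sigma_\nu\|X_\nu-X_{\nu^-}\|+\mu_\nu\|X_\nu\|\big).\tag{1.1}$$

The model of [1] has two stages and no upkeep. Let $\mathsf{LP}$ be the optimum of (1.1) over fractional plans. Put $\bar\mu=1+\sum_\nu p_\nu\mu_\nu$, so that $\bar\mu=1$ without upkeep.

**Our results.** The main result is a rounding theorem that mentions neither requirements nor probabilities.

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there are $Z\in\mathbb Z_{\ge0}^E$ with $\|Z\|=O(\varepsilon^{-5}\log(1/\varepsilon))\,\mathsf{mst}$ and a random map $\Phi:\mathbb R^E_{\ge0}\to\mathbb Z^E_{\ge0}$ with $\Phi(0)=0$ such that:*

1. *for every outcome, every $x$ and every $S\subseteq V$, we have $(Z+\Phi(x))(\delta(S))\ge x(\delta(S))$;*
2. *for all fixed $x,x'$, we have $\mathbf E\|\Phi(x)-\Phi(x')\|\le(1+\varepsilon)\|x-x'\|$.*

*We can compute $Z$, and evaluate $\Phi$, in expected time polynomial in the input size and $1/\varepsilon$.*

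**Theorem 2.** *Suppose that parallel edges are allowed and that the requirements have separation oracles. We can find, in expected polynomial time, a plan of expected cost at most*

$$(1+\varepsilon)\,\mathsf{LP}+O(\varepsilon^{-5}\log(1/\varepsilon))\,\bar\mu\cdot\mathsf{mst}$$

*in each of these settings:*

*(a) an explicit scenario tree of any depth;*

*(b) two stages, with no upkeep and no initial requirement, where the second-stage pair $(f,\sigma)$ comes from a sampling oracle and $1\le\sigma\le\sigma_{\max}$. Here the bound holds with probability $1-\zeta$ over the samples, and the time is also polynomial in $\sigma_{\max}$ and $\log(1/\zeta)$.*

Without upkeep, the additive term depends on neither the inflation nor the number of stages.

**Corollary 1.** *In Theorem 2, suppose that every node requires at least $k\ge1$ edges across every nontrivial cut. Then we obtain an $O(1)$-approximation, and for $k\ge2$ a $\big(1+O((\log k/k)^{1/6})\big)$-approximation. If there is no upkeep and all prices are at least 1, the condition is needed only at the leaves.*

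For general requirements some additive term is unavoidable. Take a unit-cost star whose leaves are the sets of a set cover instance. For each element, require one edge to leave the collection of sets containing it. This is exactly set cover, which has no constant-factor approximation unless P = NP [23].

When the terminals occupy a small part of the graph, the additive term can dominate. Thus Theorem 2 does not imply the Steiner tree results of [1, 5]. We also leave open whether stochastic Steiner networks with arbitrary connectivities have a constant-factor approximation in that regime.

**A note on the distributions.** The distribution is used only to find the fractional plan, and the rounding depends on $G$, $c$ and $\varepsilon$ alone. It therefore applies to any fractional policy or online algorithm, provided that the inputs do not depend on the coins of $\Phi$.

**Related work.** Cost sharing gives constant factors for two-stage Steiner trees [1, 2, 4], and factors linear in the number of stages for the rooted problem [2, 3]. Gupta and Kumar gave a constant for two-stage Steiner forest [5], and a factor exponential in the number of stages [6]. Byrka and Srinivasan [8] round explicit covering programs with no dependence on the number of stages.

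For a single stage, pairwise connectivity requirements have a 2-approximation [10]. Uniform connectivity $k$ with parallel edges has a $(1+O(1/k))$-approximation [11]. For general sub-additive cut functions, the standard bound is $O(\log n)$ by tree embeddings [12, 13]. The recent strong thin tree theorem [24] controls all cuts of one graph from above, and we do not use it.

The closest work is spectral rounding, which grew out of [14]. Lau and Zhou [15] round one fixed $x\in[0,1]^E$ to a dominating 0/1 vector of cost $(1+6\varepsilon)\|x\|+15n\,c_{\max}/\varepsilon$. Unlike us, they need no parallel edges. However, rounding one vector at a time does not give Theorem 2, because the additive term would be paid again at every stage, at the inflated price. Sampling by effective resistances [21] is naturally consistent but loses a factor $\log n$. Property 2 is in the spirit of correlated rounding [17] and Lipschitz algorithms [18].

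We borrow three ideas. Making the inverse of a slack matrix decrease in expectation comes from the online sparsifier of Cohen, Musco and Pachocki [16]. Charging each distance scale to the shortening of a tree comes from light spanners [19, 20]. The determinant argument in Lemma 2 is familiar from optimal design [25]. The main new ingredient is a rounding procedure in which a perturbation dies out instead of cascading.

**The framework.** Our algorithm is shown in Figure 1.1. Section 2 analyzes it assuming Theorem 1. Section 3 constructs $Z$ and $\Phi$, and Sections 4 and 5 prove their properties.

> 1: *Backbone:* Buy $Z$, and fix the coins of $\Phi$.
>
> 2: *Fractional plan:* At node $\nu$, let $x_\nu$ be the network of a fractional plan.
>
> 3: *Recourse:* Move to the network $Z+\Phi(x_\nu)$.

**Fig. 1.1.** Algorithm Round-and-Follow

## 2 Notation and preliminaries

A vector *dominates* another if it has at least as much capacity across every cut. Requirements are bounded by a number $f_{\max}$ given in binary. A separation oracle for $f$ either confirms that $x$ covers $f$ or returns a violated inequality.

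Let $d$ be the shortest-path metric of $G$. Replacing a vertex pair by a fixed path between its ends is a linear operation that preserves integrality and decreases no cut. We may therefore work in the complete graph with costs $d$, and finally buy each pair as a shortest path. This does not change $\mathsf{mst}$.

For a pair $e=uv$, let $b_e=\mathbf 1_u-\mathbf 1_v$, and put $L(y)=\sum_e y_eb_eb_e^\top$. Since $\mathbf 1_S^\top L(y)\mathbf 1_S=y(\delta(S))$, the matrix inequality $L(y')\succeq L(y)$ implies that $y'$ dominates $y$.

**Definition 1.** *A* rounding scheme *consists of an integral vector $Z\ge0$ and a random map $\Phi$ to nonnegative integral vectors, such that $\Phi(0)=0$ and $Z+\Phi(x)$ always dominates $x$.*

**Definition 2.** *A rounding scheme is* $\beta$-stable *if $\mathbf E\|\Phi(x)-\Phi(x')\|\le\beta\|x-x'\|$ for all $x,x'$.*

*Remark 1.* Stability plays the part that strictness plays in [1]: it bounds the cost of augmenting the rounded solution. A graph with one edge shows that $\beta\ge1$ for every finite $Z$.

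**Theorem 3.** *With a $\beta$-stable scheme, Round-and-Follow turns any fractional plan of cost $C$ into a feasible integral plan of expected cost at most $\beta C+\bar\mu\|Z\|$. Without upkeep, it need never remove an edge.*

*Proof.* The network $X_\nu=Z+\Phi(x_\nu)$ dominates $x_\nu$, so it covers $f_\nu$. The backbone is bought once at price 1 and then kept, at total cost $\bar\mu\|Z\|$. The rest of (1.1) consists of terms $\|\Phi(x_\nu)-\Phi(x_{\nu^-})\|$ and $\|\Phi(x_\nu)-\Phi(0)\|$, and stability applies to each. Without upkeep, buy only the positive part of $X_\nu-X_{\nu^-}$. The network we own then always contains $X_\nu$. □

*Proof (Theorem 2(a) and Corollary 1).* Minimizing (1.1) over fractional plans is a linear program, which the ellipsoid method solves using the oracles. Theorems 1 and 3 now give part (a). Part (b) is proved in Appendix A.

A vector with capacity at least 1 across every nontrivial cut costs at least $\mathsf{mst}/2$ [22]. If every node requires $k$, the initial purchase and the upkeep give $\mathsf{LP}\ge k\bar\mu\,\mathsf{mst}/2$. Under the condition on leaves the same bound holds, since the payments on the way to a leaf $\nu$ total at least $\|x_\nu\|$. The ratio is thus at most $1+\varepsilon+O(\varepsilon^{-5}\log(1/\varepsilon)/k)$. Take $\varepsilon=1/2$ or $\varepsilon=\min\{1/2,(\log k/k)^{1/6}\}$. □

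## 3 The Backbone $Z$ and the Map $\Phi$

We route every vertex pair along a nearly shortest path of special pairs, called *links*. The links are divided into classes of similar length, and each class is rounded separately. There may be many links, but the backbone will give each of them a small effective resistance. The parameters are

$$M=\lceil174/\varepsilon\rceil,\qquad \alpha=\varepsilon/300,\qquad K=8/\alpha,\qquad \rho=\alpha^3/64,\qquad q=\lceil3/\rho\rceil .$$

**The links.** Begin with the edges of a minimum spanning tree, each in a class of its own. Let $H$ denote the current graph of links, with lengths $d$, and let $D\ge d$ be its shortest-path metric. The *scale* of a pair $uv$ is the power of two $r$ with $Mr/2<d(u,v)\le Mr$. For each power of two $r$, from the smallest scale to the largest, run this phase.

1. Choose a maximal set $N\subseteq V$ whose pairwise $D$-distances exceed $5r$.
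2. Let $P_r$ consist of the pairs $ab$ in $N$ with $Mr/4\le d(a,b)\le2Mr$ and $D(a,b)>d(a,b)+9r$.
3. Add all of $P_r$ to $H$ as one class, and let $W_r$ be its set of endpoints.

There are polynomially many phases. The classes are disjoint, and lengths within a class differ by a factor of at most 8. Empty classes are ignored.

**Lemma 1.** *At the end, $D(u,v)\le(1+\varepsilon/3)\,d(u,v)$ for all $u,v$.*

*Proof.* In the phase at the scale $r$ of $uv$, choose $a,b\in N$ within $D$-distance $5r$ of $u,v$ respectively. Then $|d(a,b)-d(u,v)|\le10r$, so $d(a,b)\in[Mr/4,2Mr]$. After the phase, $D(a,b)\le d(a,b)+9r$. Hence $D(u,v)\le d(u,v)+29r\le(1+58/M)\,d(u,v)$. □

**The backbone.** Each class receives a sparse base graph.

**Lemma 2.** *For any set $P$ of pairs with endpoint set $W$, we can efficiently find $J\subseteq P$ with $|J|\le2|W|$ in which every pair of $P$ has effective resistance at most 3.*

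*Proof.* Start with a maximal forest of $P$, having $w<|W|$ edges. While some pair of $P$ has resistance $R>3$, add it. By the matrix-tree theorem, this multiplies the number of maximal forests by $1+R>4$. After $a$ additions that number lies between $4^a$ and $2^{w+a}$, so $a\le w$. □

The backbone $Z$ consists of $3q$ copies of the base graph $J$ of every class.

**Rounding one class.** Fix a class $P$ and an order on it. Work in the span of its vectors $b_e$. There the matrix $B=qL(\mathbf 1_J)$ is positive definite, and $b_e^\top B^{-1}b_e\le\rho$ for all $e\in P$.

**Algorithm** $\mathsf{Pass}(y)$ uses independent offsets $U_e$, uniform in $[0,1)$. It starts with $A=B$. For each $e\in P$ in order, it computes

$$R_e=b_e^\top A^{-1}b_e,\qquad m_e=\min\{y_e,1\},\qquad \xi_e=\lfloor y_e+U_e\rfloor,$$

$$\ell_e=m_e\min\{1,\alpha+KR_e\},\qquad t_e=\xi_e+\ell_e-y_e,$$

and replaces $A$ by $A+t_eb_eb_e^\top$. It returns the *purchase* $\xi$ and the *leftover* $\ell$.

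The purchase is plain independent rounding. The matrix $A$ records the remaining slack. When little slack remains in direction $b_e$, more of $y_e$ is set aside as leftover.

**Algorithm** $\mathsf{Round}(y)$ sets $y^0=y$ and $I=\lceil\log_2(2|P|)\rceil$. For $i=0,\dots,I-1$, it computes

$$(\xi^i,\ell^i)=\mathsf{Pass}(y^i),\qquad y^{i+1}=2\ell^i,$$

and it returns $\sum_i\xi^i$. Each pass has its own independent offsets. All offsets are drawn once and reused for every input.

**The map $\Phi$.** Route $x$ along fixed shortest paths of $H$, obtaining loads $y=\Pi x$ on the links. Then apply $\mathsf{Round}$ in each class.

Two statements remain to be proved. The first holds for arbitrary vectors $b_e$ in any dimension.

**Theorem 4.** *Let $0<\alpha\le1/12$ and $B\succ0$. Suppose that $b_e^\top B^{-1}b_e\le\rho=\alpha^3/64$ for every $e\in P$. Then $\mathsf{Round}(0)=0$, and $3B+L(\mathsf{Round}(y))\succeq L(y)$ for all $y\ge0$ and all offsets. Moreover, for all $y,y'\ge0$,*

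$$\mathbf E|\xi^0_e(y)-\xi^0_e(y')|=|y_e-y'_e|,\qquad \sum_{i\ge1}\mathbf E\|\xi^i(y)-\xi^i(y')\|_1\le12\alpha\|y-y'\|_1 .$$

**Theorem 5.** *The classes satisfy $\sum_r r|W_r|\le27M\lceil\log_2(2M)\rceil\,\mathsf{mst}$.*

*Proof (Theorem 1).* By Theorem 4, in each class the backbone and the rounded vector together dominate the loads. Summing over classes, $Z+\Phi(x)$ dominates $\Pi x$, which dominates $x$.

Since lengths within a class differ by a factor of at most 8, Theorem 4 and Lemma 1 give

$$\mathbf E\|\Phi(x)-\Phi(x')\|\le(1+96\alpha)\|\Pi(x-x')\|\le(1+\varepsilon/3)^2\|x-x'\|\le(1+\varepsilon)\|x-x'\|.$$

By Lemma 2 and Theorem 5,

$$\|Z\|\le3q\Big(\mathsf{mst}+\sum_r2|W_r|\cdot2Mr\Big)=O(qM^2\log M)\,\mathsf{mst}.$$

This is the stated bound. The construction uses polynomially many arithmetic operations, and Appendix A treats their precision. □

## 4 Proving stability

Changing one coordinate of $y$ changes the matrix $A$. That changes later leftovers, which change $A$ again. We must show that these effects have a small total. The plan is to weight each perturbation by the current resistance in its direction. These weights decrease in expectation, and the decrease pays for all new perturbations.

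### 4.1 One step of a pass

Consider one step, started from any matrix $A\succ0$, and drop the subscript $e$. Let $A^+=A+tbb^\top$. Call the step *saturated* if $\alpha+KR>1$. Put $\eta=\alpha^2/16$.

**Lemma 3.** *We always have $1+tR\ge1/2$, and hence $A^+\succeq A/2$. There is a number $\gamma\ge0$, determined before the step, such that for every vector $w$,*

$$\mathbf E\big[w^\top(A^+)^{-1}w\big]=w^\top A^{-1}w-\gamma\,(w^\top A^{-1}b)^2.\tag{4.1}$$

*If the step is not saturated, then $\gamma\ge mK(R+\eta)$.*

*Proof.* Note that $\xi\ge0$ and $\xi>y-1$. In a saturated step $\ell=\min\{y,1\}$, so $t\ge0$. Otherwise $R\le1/K$ and $t\ge-1$. In both cases $1+tR\ge1/2$. Since $bb^\top\preceq RA$, this gives $A^+\succeq A/2$.

The Sherman–Morrison formula yields (4.1) with $\gamma=\mathbf E[t/(1+tR)]$. This is nonnegative in a saturated step.

In an unsaturated step, use $\mathbf E\xi=y$ and $\operatorname{Var}\xi\le m$. They give $\mathbf Et=m(\alpha+KR)$ and $\mathbf Et^2\le m+\ell^2\le2m$. Also

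$$\frac t{1+tR}=t-\frac{t^2R}{1+tR}\ge t-2Rt^2 .$$

Since $4R\le4/K=\alpha/2$, we conclude that

$$\gamma\ge m(\alpha+KR-4R)\ge m(\alpha/2+KR)=mK(R+\eta).\qquad\square$$

The lemma has two consequences for a whole pass on a fixed input. First, the final matrix is positive definite, so

$$B+L(\xi)+L(\ell)\succeq L(y).\tag{4.2}$$

Second, applying (4.1) with $w=b_e$ to the steps before $e$ gives

$$\mathbf E R_e\le b_e^\top B^{-1}b_e\le\rho.\tag{4.3}$$

### 4.2 The book keeping

**Lemma 4.** *The leftovers of a pass satisfy $\mathbf E\|\ell(y)-\ell(y')\|_1\le3\alpha\|y-y'\|_1$.*

*Proof.* By the triangle inequality, we may assume that $y$ and $y'$ differ only in coordinate $e$. Let $\Delta=|y_e-y'_e|$. The two runs agree before step $e$, so they share the value $R_e$, which is independent of $U_e$. By (4.3),

$$\mathbf E|\ell_e-\ell'_e|\le(\alpha+K\rho)\Delta\le2\alpha\Delta.\tag{4.4}$$

The value $\lfloor y_e+U_e\rfloor$ is monotone in $y_e$ and has mean $y_e$, so $\mathbf E|\xi_e-\xi'_e|=\Delta$. For fixed $R_e$, the quantity $y_e-\ell_e$ is 1-Lipschitz in $y_e$. Thus $|t_e-t'_e|$ has conditional expectation at most $2\Delta$ given the earlier offsets, and

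$$\mathbf E\big[R_e\,|t_e-t'_e|\big]\le2\rho\Delta.\tag{4.5}$$

*Interpolating between the runs.* Condition on the offsets up to and including $U_e$. For $\theta\in[0,1]$, replace the increment at step $e$ by $(1-\theta)t_e+\theta t'_e$, and perform all later steps as usual. The cases $\theta=0$ and $\theta=1$ are our two runs.

By Lemma 3, all matrices stay positive definite, uniformly in $\theta$ and the offsets. Each later quantity is a composition of smooth functions and minima. It is therefore Lipschitz in $\theta$ and has a bounded right derivative, which we denote by a dot. We have $\dot t_e=t'_e-t_e$. For $g>e$ we have $\dot t_g=\dot\ell_g$, because the purchase $\xi_g$ does not depend on $A$.

Fix $\theta<1$ and a step $h>e$. With $A$ the matrix just before that step, define

$$\Psi=\sum_{e\le g<h}|\dot t_g|\;b_g^\top A^{-1}b_g,\qquad Q=\sum_{e\le g<h}|\dot t_g|\,(b_g^\top A^{-1}b_h)^2 .$$

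These numbers, and also $\dot\ell_h$, are determined by the offsets before $U_h$. Let $\Psi^+$ be the value of $\Psi$ after step $h$. Apply (4.1) to each old term of $\Psi$ and to the new term. Taking expectations over $U_h$,

$$\mathbf E\Psi^+\le\Psi-\gamma Q+|\dot\ell_h|R_h.\tag{4.6}$$

We claim that $|\dot\ell_h|(R_h+\eta)\le\gamma Q$. If the step is saturated, then $\dot\ell_h=0$ and the claim holds. Otherwise, note that

$$\dot A=\sum_{e\le g<h}\dot t_gb_gb_g^\top,\qquad \dot R_h=-b_h^\top A^{-1}\dot AA^{-1}b_h .$$

Hence $|\dot R_h|\le Q$ and $|\dot\ell_h|\le m_hKQ$. The claim now follows from the bound $\gamma\ge m_hK(R_h+\eta)$ of Lemma 3.

Substituting in (4.6),

$$\mathbf E\Psi^++\eta|\dot\ell_h|\le\Psi.\tag{4.7}$$

*Summing up.* Just after step $e$, the resistance in direction $b_e$ is $R_e/(1+tR_e)$, where $t$ is the interpolated increment. By Lemma 3 this is at most $2R_e$. So $\Psi$ starts at no more than $2R_e|t_e-t'_e|$, and it is never negative.

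Sum (4.7) over $h>e$, integrate over $\theta$, and remove the conditioning using (4.5). We obtain

$$\mathbf E\sum_{h>e}|\ell_h-\ell'_h|\le\frac{4\rho\Delta}{\eta}=\alpha\Delta .$$

Together with (4.4), this proves the lemma. □

*Proof (Theorem 4).* On input 0, all purchases and leftovers vanish. For general $y$, inequality (4.2) gives

$$B+L(\xi^i)+\tfrac12L(y^{i+1})\succeq L(y^i).$$

Multiply by $2^{-i}$ and sum over the passes:

$$2B+L(\mathsf{Round}(y))+2^{-I}L(y^I)\succeq L(y).$$

Leftovers are at most 1, so $y^I_e\le2$. Also $b_eb_e^\top\preceq\rho B\preceq B$. Hence $2^{-I}L(y^I)\preceq2^{1-I}|P|B\preceq B$, which proves the matrix inequality.

The input to a pass is independent of its offsets. Therefore $\mathbf E|\xi_e^i(y)-\xi_e^i(y')|=\mathbf E|y_e^i-y_e'^{\,i}|$, and Lemma 4 gives $\mathbf E\|y^i-y'^{\,i}\|_1\le(6\alpha)^i\|y-y'\|_1$ by induction. Finally, $\sum_{i\ge1}(6\alpha)^i\le12\alpha$. □

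## 5 Proving lightness

We now prove Theorem 5. View $H$ as a union of line segments, and extend $D$ to their interior points. A *skeleton of radius $r$* is a finite metric tree with a continuous map into $H$ such that no path is lengthened and every vertex is within $D$-distance $r$ of the image.

Let $\Lambda(r)$ be the infimum of the lengths of skeletons of radius $r$ at the start of phase $r$. Beyond the last phase, use the final graph. The initial spanning tree shows that $0\le\Lambda(r)\le\mathsf{mst}$. Let $\kappa$ be the least power of two that is at least $2M$.

**Lemma 5.** *For every phase $r$, we have $\Lambda(\kappa r)\le\Lambda(r)-r|W_r|/(27M)$.*

Summed over all phases, these inequalities telescope in $\log_2\kappa$ chains. This gives Theorem 5.

*Proof.* A skeleton remains one when links are added, so we may assume that $W_r\neq\emptyset$. Take any skeleton of radius $r$. Below, $D$ is the metric at the start of the phase.

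*Trimming.* Root the skeleton anywhere. Keep the root and every point that has a descendant at distance at least $r$, and call the resulting tree $\mathbb T$. Every discarded point is within distance $r$ of $\mathbb T$, so $\mathbb T$ is a skeleton of radius $2r$.

Let $\lambda$ be the number of non-root leaves of $\mathbb T$. Below each of them we discarded a path of length $r$, and these paths are disjoint. Trimming therefore saves at least $\lambda r$. Cutting $\mathbb T$ at its root and branch points divides it into at most $2\lambda$ *bare paths*.

*Choosing intervals.* For each $a\in W_r$, choose a point $\bar a\in\mathbb T$ whose image is within $2r$ of $a$. For distinct $a,b\in W_r$,

$$\operatorname{dist}_{\mathbb T}(\bar a,\bar b)\ge D(a,b)-4r>r.\tag{5.1}$$

Put $s=(2M+5)r$. Call $a$ *central* if $\bar a$ is more than $s$ from both ends of its bare path. Choose a maximal set $C$ of central vertices such that any two on the same bare path are more than $2s$ apart.

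Every point $\bar a$ lies within $s$ of an end of its bare path, or within $2s$ of a point of $C$ on that path. By (5.1),

$$|W_r|\le4\lambda(2M+6)+(8M+21)|C|\le9M(\lambda+|C|).\tag{5.2}$$

For $a\in C$, let $I_a$ be the closed interval of radius $s$ about $\bar a$. These intervals are disjoint and contain no branch points. Choose for each $a\in C$ a partner $b$ with $ab\in P_r$. Draw an arc from $a$ to $a'\ne a$ if $\bar b\in I_{a'}$. Out-degrees are at most one, so the underlying graph is 3-colorable. It therefore has an independent set $C'$ with $|C'|\ge|C|/3$.

*Exchanging.* Process the vertices $a\in C'$ one at a time. By independence, earlier exchanges have not deleted the partner's point $\bar b$, and they have neither altered $I_a$ nor attached anything to it.

Join $\bar a$ to $\bar b$ by a new segment of length $d(a,b)+4r$. Map it to a walk that goes to $a$, crosses the new link $ab$, and continues to the image of $\bar b$. This creates exactly one cycle.

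The old path from $\bar a$ to $\bar b$ begins with a piece of $I_a$ of length $d(a,b)+5r$. If $\bar b\in I_a$, this follows from (5.1) and $D(a,b)>d(a,b)+9r$. Otherwise the path contains half of $I_a$, and $s\ge d(a,b)+5r$. Delete the interior of this piece. The result is again a tree, and it is shorter by $r$.

Each deleted point was within $s/2$ of an endpoint of its piece, and these endpoints are never deleted. The final tree is thus a skeleton of radius $2r+s/2\le\kappa r$ in the graph after the phase. By (5.2), the total saving is at least $r(\lambda+|C|/3)\ge r|W_r|/(27M)$. □

## A Additional Proofs

*Proof (Theorem 2(b)).* We follow the sample-average argument of [9]. Put $\epsilon=\varepsilon/4$, and define

$$\mathsf{aug}(x,f)=\min\{\|z\|:z\ge0,\ x+z\text{ covers }f\}.$$

This function is nonincreasing and 1-Lipschitz in $x$. The fractional objective is $F(x)=\|x\|+\mathbf E[\sigma\,\mathsf{aug}(x,f)]$. It has a minimizer $x^*$ in the box $[0,f_{\max}]^E$.

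The saving $\sigma(\mathsf{aug}(0,f)-\mathsf{aug}(x,f))$ lies in $[0,\sigma_{\max}\|x\|]$. Consider the grid in the box with spacing $\epsilon\,\mathsf{mst}/(\sigma_{\max}\sum_ec_e)$, and let $\Gamma$ be its number of points. Take $O(\sigma_{\max}^2\epsilon^{-2}\log(2\Gamma/\zeta))$ samples, which is polynomially many.

By Hoeffding's inequality, with probability $1-\zeta$ the empirical and true mean savings differ by at most $\epsilon\|x\|$ at every grid point. Rounding down to the grid, they differ by at most $\epsilon\|x\|+2\epsilon\,\mathsf{mst}$ throughout the box.

Find the empirical minimizer $\hat x$ in the box by linear programming. Comparing it with $x^*$ and using $\|x\|\le F(x)$ gives

$$(1-\epsilon)F(\hat x)\le(1+\epsilon)F(x^*)+4\epsilon\,\mathsf{mst}.$$

Our fractional plan buys $\hat x$ and then an optimal augmentation. Apply Theorems 1 and 3 with parameter $\epsilon$, and note that $(1+\epsilon)^2/(1-\epsilon)\le1+\varepsilon$. □

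*Evaluating $\Phi$ with finite precision.* Throughout a pass, $A\succeq2^{-|P|}B$ and $|t_e|\le2$. Thus, as long as the floors are correct, polynomially many steps amplify numerical errors by at most $2^{\mathrm{poly}}$. Interval arithmetic with $j$ bits therefore encloses the argument of each floor in an interval of width $2^{\mathrm{poly}-j}$.

Given the earlier passes, each such argument is uniform modulo 1. So all floors are determined except with probability $2^{\mathrm{poly}-j}$. Double $j$, drawing and storing further bits of the offsets, until they are. This returns the exact value of $\Phi(x)$ in expected polynomial time. □
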